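\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lbar}{\bar{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{The Critical Stepsize of Distributed Proximal Splitting}\\
\textbf{with Heterogeneous Quadratic Terms,}\\
\textbf{and Bounds for General Smooth Terms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

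\begin{document}
\maketitle

\begin{abstract}
We study how large the constant stepsize of the Distributed PD3O and PDDY algorithms can be when the nodes have different smoothness constants. We consider finite-dimensional convex problems having a primal--dual solution, with the standard condition on the dual parameter. For all smoothness constants and node weights, we give an explicit critical stepsize. Above it, both algorithms diverge on a strongly convex problem in the plane. Below it, both converge whenever the smooth terms are quadratic, with arbitrary nonsmooth terms and linear operators. For general smooth terms, we prove convergence for stepsizes below $\min\{3/(2\Lmax)+1/(2\Lbar),\,4/(\Lmax+\Lbar)\}$, where $\Lmax$ and $\Lbar$ are the largest and the mean weight-adjusted smoothness constants. This is up to twice the classical bound $2/\Lmax$, and it is within a factor $6/5$ of the best possible bound in these two quantities. The root-mean-square condition published for the Distributed PD3O Algorithm turns out to be insufficient.
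\end{abstract}

\section{Introduction}

We consider a master and $M\geq 1$ nodes, which cooperate to
\begin{equation}
\minimize_{x\in\mathcal{X}}\ \Big\{\Psi(x)\coloneqq R(x)+\frac1M\sum_{m=1}^M\big(F_m(x)+H_m(K_mx)\big)\Big\}.\label{pb}
\end{equation}
Here $\mathcal X$ and the $\mathcal U_m$ are Euclidean spaces, $K_m:\mathcal X\to\mathcal U_m$ is linear, $R$ and $H_m$ are proper closed convex functions, and $F_m$ is convex with an $L_m$-Lipschitz gradient. The constants $L_m\geq0$ are not all zero.

\citet{cmr22} introduced two algorithms for \eqref{pb}, the Distributed PD3O and PDDY algorithms. Both use a stepsize $\gamma$ and weights $\omega_m>0$ that sum to $1$. Set
\begin{equation*}
\Lambda_m\coloneqq\frac{L_m}{M\omega_m},\qquad \Lmax\coloneqq\max_m\Lambda_m,\qquad \Lbar\coloneqq\sum_{m=1}^M\omega_m\Lambda_m=\frac1M\sum_{m=1}^M L_m,
\end{equation*}
so that $\Lambda_m=L_m$ for uniform weights. A product-space argument gives convergence for $\gamma<2/\Lmax$. In PD3O, all nodes evaluate their gradients at the same point. On this ground, Theorems 6 and 8 of \citet{cmr22} replace $\Lmax$ by the smaller root mean square $(\sum_m\omega_m\Lambda_m^2)^{1/2}$. For PDDY, their analysis keeps $\Lmax$. Our goal is to find out how far the nodes with small $\Lambda_m$ can actually compensate for those with large $\Lambda_m$.

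\subsection{Contributions}

The answer involves the convex increasing function
\begin{equation}
\varphi(\ell)\coloneqq\max_{c\in[0,1]}\big\{\ell c(1+c)-3c^2\big\}=
\begin{cases}\dfrac{\ell^2}{4(3-\ell)}&\text{if }0\leq\ell\leq2,\\[2mm] 2\ell-3&\text{if }\ell\geq2,\end{cases}\label{phi}
\end{equation}
and the \emph{critical stepsize}
\begin{equation}
\gamma^\star\coloneqq\max\Big\{\gamma>0\ :\ \gamma\Lmax\leq4\ \text{ and }\ \sum_{m=1}^M\omega_m\varphi(\gamma\Lambda_m)\leq1\Big\}.\label{gstar}
\end{equation}
We have $\gamma^\star>2/\Lmax$ unless all $\Lambda_m$ are equal. Under the standard Assumption~\ref{ass} below, we obtain the following results.

\begin{enumerate}
\item \textbf{A barrier:} For every $\gamma>\gamma^\star$, both algorithms diverge on a smooth, strongly convex, quadratic problem in $\mathbb R^2$ (Theorem~\ref{thdiv}). In particular, one node with $\gamma\Lambda_m>4$ can cause divergence, however small its weight. Consequently, Theorems 6 and 8 of \citet{cmr22} do not hold with the root-mean-square constant.

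\item \textbf{Exactness for quadratic $\boldsymbol{F_m}$:} For every $\gamma<\gamma^\star$, both algorithms converge if the $F_m$ are quadratic, as in least-squares problems (Theorem~\ref{thquad}). No further condition is put on $R$, $H_m$, $K_m$. So, on this class, PD3O and PDDY have the same stepsize limit $\gamma^\star$, for all $M$, $L_m$ and $\omega_m$.

\item \textbf{Larger stepsizes for general $\boldsymbol{F_m}$:} Both algorithms converge if
\begin{equation*}
\gamma<\min\Big\{\frac{3}{2\Lmax}+\frac1{2\Lbar},\ \frac4{\Lmax+\Lbar}\Big\}
\end{equation*}
(Theorem~\ref{thgen}). Among bounds depending only on $\Lmax$ and $\Lbar$, this one is optimal if $\Lmax\leq3\Lbar$, and it is always within a factor $6/5$ of optimal. If $\Lmax\geq600\Lbar$, we show that the limit is exactly $4/\Lmax$.

\item \textbf{Rates:} In these larger ranges, we prove an ergodic $o(1/k)$ rate if the $H_m$ are continuous near the solution. We also prove linear convergence if the $H_m$ are smooth and $R+\frac1M\sum_mF_m$ is strongly convex (Theorem~\ref{thrate}).
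\end{enumerate}

We do not treat the endpoint $\gamma=\gamma^\star$. We also leave open whether convergence always holds up to $\gamma^\star$ for nonquadratic $F_m$ when $\Lmax<600\Lbar$.

\subsection{Related Work}

PD3O \citep{yan18} and PDDY \citep{sal22} extend the splitting of \citet{dav17} to problems with a linear operator. For $K_m=I$ and uniform weights, the Distributed PD3O Algorithm is the proximal-proximal-gradient method of \citet{ryu17}, who require $\gamma<3/(2\Lmax)$. The range $\gamma<2/\Lmax$ comes from the reduction to Davis--Yin splitting in \citet{oco20} and \citet{cmr22}, which is our starting point too. \citet{dai26} prove ergodic gap rates on this range for $M=1$. They also use two lines and a rank-one quadratic in the plane to rule out an enlargement of the \emph{dual} stepsize. Our divergent problems have the same ingredients, with one line and one quadratic per node.

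Stepsizes up to $4/L$ are known for Davis--Yin splitting with an $L$-smooth term \citep{dao21,ara22}. They need a relaxation parameter below $2-\gamma L/2$, so they give nothing beyond $2/L$ for the unrelaxed algorithms studied here. Another approach to heterogeneity is to adapt the algorithm to the local constants. \citet{li19} and \citet{tam25} give each agent its own stepsize, and \citet{ake25} characterize the averaged frugal splittings with minimal lifting, for individual cocoercivity constants. Here the weights are given, and some nodes exceed their own limit $\gamma\Lambda_m<2$. To our knowledge, there is no earlier valid convergence guarantee for the two algorithms on \eqref{pb} in this regime. For PD3O, it cannot be reached using only the monotonicity of $\partial R$, see Remark~\ref{remmon}.

To exploit convexity beyond monotonicity, we use the multipliers of \citet{zam68} and \citet{wil68}, together with a continuation argument in the manner of \citet{meg97}. Such tools were brought to optimization by \citet{les16}, and \citet{wan19} applied quadratic constraints to three-operator splitting. Our multipliers are discrete rational analogues of the Rogers functions of \citet{kwa19}, from whose theory we borrow the idea of closure under inversion. This property lets one construction serve both algorithms.

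\subsection{Organization of the paper}

Section~\ref{secmain} recalls the algorithms and states the results, which are illustrated in Section~\ref{secex}. The derivations come last: the divergent problems in Section~\ref{secdiv}, a convergence criterion in Section~\ref{seccrit}, and its verification in Section~\ref{seccert}.

\section{Stepsize Limits of the Distributed Algorithms}\label{secmain}

\subsection{The Distributed PD3O and PDDY Algorithms}

Let $\gamma>0$, $\eta>0$ and $\tau_m\coloneqq\gamma/(M\omega_m)$. From arbitrary $q_m^0\in\mathcal X$ and $u_m^0\in\mathcal U_m$, the Distributed PD3O Algorithm iterates
\begin{equation*}
\left\lfloor\begin{array}{l}
x^{k+1}=\prox_{\gamma R}\big(\frac\gamma M\sum_m(q_m^k-K_m^*u_m^k)\big)\\[1pt]
q_m^{k+1}=\frac1{\tau_m}x^{k+1}-\nabla F_m(x^{k+1})\\[1pt]
u_m^{k+1}=\prox_{H_m^*/(\tau_m\eta)}\big(u_m^k+\frac1\eta K_m(\frac1{\tau_m}x^{k+1}+q_m^{k+1}-q_m^k)\big).
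\end{array}\right.
\end{equation*}
From arbitrary $x^0\in\mathcal X$ and $u_m^0\in\mathcal U_m$, the Distributed PDDY Algorithm iterates
\begin{equation*}
\left\lfloor\begin{array}{l}
u_m^{k+1}=\prox_{H_m^*/(\tau_m\eta)}\big(u_m^k+\frac1{\tau_m\eta}K_mx^k\big)\\[1pt]
x_m^{k+1}=x^k-\tau_mK_m^*(u_m^{k+1}-u_m^k)\\[1pt]
x^{k+1}=\prox_{\gamma R}\big(\sum_m\omega_m(x_m^{k+1}-\tau_m\nabla F_m(x_m^{k+1})-\tau_mK_m^*u_m^{k+1})\big).
\end{array}\right.
\end{equation*}
In both cases $x^k$ is the variable of the master; for PDDY, \citet{cmr22} call it $x_R^k$. The following is in force throughout.

\begin{assumption}\label{ass}
We have $\eta\geq\max_m\|K_m\|^2$, and there is a primal--dual solution; that is, a point $x^\star$ and elements $u_m^\star\in\partial H_m(K_mx^\star)$ with $0\in\partial R(x^\star)+\frac1M\sum_m(\nabla F_m(x^\star)+K_m^*u_m^\star)$.
\end{assumption}

We say that an algorithm \emph{converges} if, for every initialization, $(x^k,u_1^k,\ldots,u_M^k)$ tends to a primal--dual solution.

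\subsection{Convergence Analysis}

The constants $L_m$ and the weights $\omega_m$ are arbitrary and fixed. We begin with the negative result, which is proved in Section~\ref{secplane}.

\begin{theorem}[divergence above the critical stepsize]\label{thdiv}
Let $\gamma>\gamma^\star$, $\mathcal X=\mathbb R^2$, $K_m=I$ and $\eta=1$. There exist real-valued convex quadratic functions $R$, $F_m$, $H_m$, with $R$ strongly convex and $F_m$ $L_m$-smooth, such that in both algorithms $(x^k)$ is unbounded for almost every initialization.
\end{theorem}

Our main result is the converse for quadratic smooth terms. The iteration is nonlinear in this setting, since $R$ and the $H_m$ are arbitrary.

\begin{theorem}[convergence below the critical stepsize]\label{thquad}
Suppose that every $F_m$ is a convex polynomial of degree at most $2$ and that $\gamma\in(0,\gamma^\star)$. Then both algorithms converge.
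\end{theorem}
\begin{proof}
Proposition~\ref{propquad} provides a certificate for PDDY, and Lemma~\ref{lemtr} turns it into one for PD3O. Proposition~\ref{propconv} then applies to both.
\end{proof}

For general smooth terms, let $\kappa\coloneqq\Lmax/\Lbar\geq1$ and
\begin{equation}
\gamma^\circ\coloneqq\begin{cases}
3/(2\Lmax)+1/(2\Lbar)&\text{if }\kappa\leq3,\\
4/(\Lmax+\Lbar)&\text{if }3<\kappa<600,\\
4/\Lmax&\text{if }\kappa\geq600.
\end{cases}\label{gcirc}
\end{equation}
The constant $600$ has not been optimized.

\begin{theorem}[convergence for general smooth terms]\label{thgen}
Suppose that $\gamma\in(0,\gamma^\circ)$. Then both algorithms converge.
\end{theorem}
\begin{proof}
Argue as for Theorem~\ref{thquad}, with Proposition~\ref{propgen} in place of Proposition~\ref{propquad}.
\end{proof}

To assess this bound, take $\Lambda_m\in\{0,\Lmax\}$ for all $m$. The nodes with $\Lambda_m=\Lmax$ then have total weight $1/\kappa$, and \eqref{gstar} gives
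\begin{equation}
\gamma^\star=\min\Big\{\frac4{\Lmax},\ \frac3{2\Lmax}+\frac1{2\Lbar}\Big\}.\label{twolevel}
\end{equation}
By Theorem~\ref{thdiv}, no valid bound depending only on $\Lmax$ and $\Lbar$ exceeds \eqref{twolevel}. The ratio of \eqref{twolevel} to $\gamma^\circ$ is $1$ for $\kappa\leq3$ and for $\kappa\geq600$. In between, it is $\min\{8,\kappa+3\}(\kappa+1)/(8\kappa)\leq6/5$.

Finally, rates are available on the enlarged ranges. The proof is in Section~\ref{secrates}.

\begin{theorem}[convergence rates]\label{thrate}
Under the hypotheses of Theorem~\ref{thquad} or of Theorem~\ref{thgen}, let $x^\star$ be the limit of $x^k$ in either algorithm.
\begin{enumerate}
\item[(i)] If every $H_m$ is finite and continuous around $K_mx^\star$, then $\bar x^k\coloneqq\frac2{k(k+1)}\sum_{i=1}^kix^i$ satisfies $\Psi(\bar x^k)-\Psi(x^\star)=o(1/k)$.
\item[(ii)] If $R+\frac1M\sum_mF_m$ is strongly convex and every $H_m$ has a Lipschitz gradient, then $x^k$ and the $u_m^k$ converge linearly.
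\end{enumerate}
\end{theorem}

\section{Examples}\label{secex}

\subsection{One Stiff Node}

Take uniform weights, $L_1=1$, and $L_m=0$ for $m\geq2$. The bounds on $\gamma$ compare as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$M$&2&3&5&100&900\\
\midrule
Classical bound $2/\Lmax$&2&2&2&2&2\\
$\gamma^\circ$ (general $F_m$)&$5/2$&3&$10/3$&$400/101$&4\\
$\gamma^\star$ (exact for quadratic $F_m$)&$5/2$&3&4&4&4\\
Root-mean-square bound $2\sqrt M$&$2\sqrt2$&$2\sqrt3$&$2\sqrt5$&20&60\\
\bottomrule
\end{tabular}
\end{center}
The last bound exceeds $\gamma^\star=\min\{4,(M+3)/2\}$ for every $M\geq2$. This remains true if the zero constants are replaced by small positive ones. Thus Theorem~\ref{thdiv} contradicts Theorems 6 and 8 of \citet{cmr22} as stated. These theorems are valid with the constant $\Lmax$. Our examples do not concern the accelerated variants, whose stepsizes tend to zero.

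For $M=2$, the failure can be seen on the real line. Let $F_1(x)=x^2/2$, $R=F_2=H_1=0$, $K_m=1$, $\eta=1$, and let $H_2$ be the indicator function of $\{0\}$. In the variables $s_m=\gamma(q_m-u_m)$, PD3O reads
\begin{equation*}
s^{k+1}=\frac12\begin{pmatrix}1-\gamma&1-\gamma\\-1&1\end{pmatrix}s^k.
\end{equation*}
For $\gamma=8/3<2\sqrt2$, this matrix has the eigenvalue $-(1+\sqrt{31})/6<-1$.

\subsection{Choice of the Weights}

By Jensen's inequality, $\varphi(\gamma^\star\Lbar)\leq1$. So $\gamma^\star\leq2/\Lbar$ for all weights. If all $L_m$ are positive, equality holds for $\omega_m\propto L_m$. The rule of thumb $\omega_m\propto L_m^2$ of \citet{cmr22} can be arbitrarily worse. For $M=2$ and $(L_1,L_2)=(1,\epsilon)$, it gives $\gamma^\star\leq4/\Lambda_2\leq8\epsilon$, whereas $2/\Lbar\to4$ as $\epsilon\to0$.

\section{Derivation of the Divergence Result}\label{secdiv}

From now on, $\E a_m\coloneqq\sum_m\omega_ma_m$ denotes the weighted average over the nodes. For $s=(s_m)_{m=1}^M$, we set $\|s\|^2\coloneqq\E\|s_m\|^2$.

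\subsection{Removing the Linear Operators}

We use the reformulation of \citet{oco20} and \citet{cmr22}. On $\mathcal Z\coloneqq\mathcal X\times\prod_m\mathcal U_m$, define
\begin{equation*}
\widetilde K_m(x,x')\coloneqq K_mx+(\eta I-K_mK_m^*)^{1/2}x'_m,
\end{equation*}
so that $\widetilde K_m\widetilde K_m^*=\eta I$. We identify $\mathcal X$ with $\mathcal X\times\{0\}$. Let $f_m(x,x')\coloneqq\tau_mF_m(x)$ and $h_m\coloneqq\tau_mH_m\circ\widetilde K_m$. Let $\widetilde R$ equal $\gamma R$ on $\mathcal X$ and $+\infty$ elsewhere. Then $f_m$ is $\gamma\Lambda_m$-smooth, $\widetilde R+\E(f_m+h_m)=\gamma\Psi$ on $\mathcal X$, and
\begin{equation*}
\prox_{h_m^*}(z)=\tau_m\widetilde K_m^*\prox_{H_m^*/(\tau_m\eta)}\big(\widetilde K_mz/(\tau_m\eta)\big).
\end{equation*}
By this formula and the Moreau identity, PD3O becomes, with $s_m^k\coloneqq\tau_m(q_m^k-\widetilde K_m^*u_m^k)$,
\begin{equation}
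\left\lfloor\begin{array}{l}
x^k=\prox_{\widetilde R}(\E s_m^{k-1}),\qquad g_m^k=\nabla f_m(x^k)\\
y_m^k=\prox_{h_m}(2x^k-s_m^{k-1}-g_m^k)\\
s_m^k=s_m^{k-1}+y_m^k-x^k.
\end{array}\right.\label{it1}
\end{equation}
Likewise, PDDY becomes, with $s_m^k\coloneqq x^k+\tau_m\widetilde K_m^*u_m^k$,
\begin{equation}
\left\lfloor\begin{array}{l}
y_m^k=\prox_{h_m}(s_m^{k-1}),\qquad g_m^k=\nabla f_m(y_m^k)\\
x^k=\prox_{\widetilde R}\big(\E(2y_m^k-s_m^{k-1}-g_m^k)\big)\\
s_m^k=s_m^{k-1}+x^k-y_m^k.
\end{array}\right.\label{it2}
\end{equation}
A primal--dual solution yields a fixed point of each iteration. If $s^k$ converges, so do $x^k$ and, since $\widetilde K_m^*$ is injective, the $u_m^k$. Passing to the limit in the original updates shows that their limit is a primal--dual solution. When $K_m=I$ and $\eta=1$, we can take $\mathcal Z=\mathcal X$, and every $s^0$ comes from some initialization.

\subsection{A Family of Problems in the Plane}\label{secplane}

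\begin{proof}[Proof of Theorem~\ref{thdiv}]
Let $\ell_m=\gamma\Lambda_m$, $e=(1,0)$, and $d_m=(c_m,\sqrt{1-c_m^2})$ with $c_m\in[0,1]$. We first take for $\widetilde R$ and $h_m$ the indicator functions of the lines $\mathbb Re$ and $\mathbb Rd_m$. Set $P_m=d_md_m^{\mathrm T}$. Let $f_m(x)=\frac12\ip{x}{S_mx}$ with $S_m=\ell_mn_mn_m^{\mathrm T}$, where the unit vector $n_m$ is either parallel or orthogonal to $e+d_m$. These two choices give, respectively, the two signs in
\begin{equation*}
b_m\coloneqq\ip{e}{P_mS_me}=\ell_mc_m(c_m\pm1)/2.
\end{equation*}
Set $a=\E(1-c_m^2)$ and $b=\E b_m$. For $\lambda\in\mathbb C\setminus\{0,1\}$, consider
\begin{equation*}
s_m=\frac1\lambda P_m(I-S_m)e-\frac1{\lambda-1}(I-P_m)e.
\end{equation*}
If the master returns $x=e$, then \eqref{it1} maps $s$ to $\lambda s$. It returns $e$ exactly when $e^{\mathrm T}\E s_m=1$; that is, when
\begin{equation*}
\chi(\lambda)\coloneqq1-\frac{1-a-b}\lambda+\frac a{\lambda-1}=0.
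\end{equation*}
Hence every root other than $0$ and $1$ of
\begin{equation*}
\pi(\lambda)\coloneqq\lambda^2-(2-2a-b)\lambda+1-a-b
\end{equation*}
is an eigenvalue of \eqref{it1}. Since $\gamma>\gamma^\star$, at least one of the following cases occurs.
\begin{enumerate}
\item $\E\varphi(\ell_m)>1$. Choose the plus signs, and let $c_m$ attain the maximum in \eqref{phi}. Then $\pi(-1)=4-3a-2b=1-\E\varphi(\ell_m)<0$, so $\pi$ has a root below $-1$.
\item $\ell_j>4$ for some $j$. Choose the minus signs, $c_m=1$ for $m\neq j$, and $c_j\in(2/(\ell_j-2),1)$. Then $a+b=\omega_j(1-c_j)(1+c_j-\ell_jc_j/2)<0$, so the product of the roots exceeds $1$.
\end{enumerate}
In both cases the spectral radius of \eqref{it1} exceeds $1$. Now replace $\widetilde R$ by $\frac12(\epsilon x_1^2+x_2^2/\epsilon)$ and $h_m$ by $\frac1{2\epsilon}\|(I-P_m)x\|^2$. As $\epsilon\to0$, their proximity operators tend to the previous projections. So the spectral radius still exceeds $1$ for small $\epsilon>0$.

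Let $\mathbf J$, $\mathbf P$, $\mathbf S$ be the maps sending $s$ to $(\prox_{\widetilde R}(\E s_j))_m$, $(\prox_{h_m}(s_m))_m$, $(S_ms_m)_m$. They are linear and self-adjoint for the weighted inner product. The maps \eqref{it1} and \eqref{it2} are
\begin{equation*}
I-\mathbf J-\mathbf P+\mathbf P(2I-\mathbf S)\mathbf J\qquad\text{and}\qquad I-\mathbf J-\mathbf P+\mathbf J(2I-\mathbf S)\mathbf P.
\end{equation*}
They are adjoint, so both have an eigenvalue of modulus greater than $1$. On a corresponding eigenvector, the master's output $x$ is nonzero: otherwise the iteration would act on it as $I-\mathbf P$, whose norm is at most $1$. Taking real and imaginary parts, we see that the initializations with bounded $(x^k)$ form a proper linear subspace.
\end{proof}

\begin{remark}\label{remmon}
If $\partial R$ is allowed to be any maximal monotone operator, PD3O can diverge as soon as one $\ell_j$ exceeds $2$. Use the construction of Case 2 with $c_j\in(1/(\ell_j-1),1)$. As $\theta\to0$, $\re\chi(e^{i\theta})\to a/2+b<0$. So $\re\chi(\lambda)<0$ for some $|\lambda|>1$. On $\mathbb C^2=\mathbb R^4$, replace $\partial\widetilde R$ by the normal cone to $\mathbb Ce$ plus the multiplication by $-\chi(\lambda)$. This operator is maximal monotone, and its resolvent maps $\E s_m$ to $e$. Thus $\lambda$ is an eigenvalue of the iteration.
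\end{remark}

\section{Derivation of a Convergence Criterion}\label{seccrit}

\subsection{The Centered Iterations}

In both \eqref{it1} and \eqref{it2}, the proximal steps produce subgradients $v_m^k\in\partial h_m(y_m^k)$ and $r^k\in\partial\widetilde R(x^k)$. For $k\geq1$, they satisfy
\begin{equation}
\begin{gathered}
r^k=-\E p_m^k,\qquad\text{where }p_m^k\coloneqq v_m^k+g_m^k+s_m^k-s_m^{k-1},\\
s_m^k=x^k-g_m^k-v_m^k\ \ \text{(PD3O)},\qquad s_m^k=x^k+v_m^k\ \ \text{(PDDY)}.
\end{gathered}\label{lin}
\end{equation}
Choose a fixed point $s^\star$, and subtract from every variable its value at $s^\star$. The differences obey the same iteration, with $\widetilde R$ replaced by $\widetilde R(x^\star+\cdot)-\widetilde R(x^\star)-\ip{r^\star}{\cdot}$, and similarly for $f_m$ and $h_m$. So we may work with \emph{centered} functions, which are nonnegative and vanish at $0$. A centered quadratic is $f_m(x)=\frac12\ip{x}{S_mx}$ with $0\preceq S_m\preceq\gamma\Lambda_mI$.

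We treat the \emph{general case} and the \emph{quadratic case} in parallel. Set $(z_m^k,\hat z_m^k)=(y_m^k,x^k)$ for PDDY in the general case, and $(z_m^k,\hat z_m^k)=(x^k,y_m^k)$ otherwise. Define
\begin{equation*}
\mathcal D^k\coloneqq\ip{r^k}{x^k}+\E\ip{v_m^k}{y_m^k}+\E\ip{\nabla f_m(z_m^k)}{z_m^k},
\end{equation*}
which is a sum of three nonnegative terms. From \eqref{lin},
\begin{equation*}
\ip{s_m^k}{s_m^k-s_m^{k-1}}=\ip{p_m^k}{x^k}-\ip{v_m^k}{y_m^k}-\ip{\nabla f_m(z_m^k)}{\hat z_m^k};
\end{equation*}
for PDDY in the quadratic case, this uses the symmetry of $S_m$. Averaging gives
\begin{equation}
\|s^k\|^2+\|s^k-s^{k-1}\|^2+2\mathcal D^k=\|s^{k-1}\|^2+2\,\E\ip{\nabla f_m(z_m^k)}{z_m^k-\hat z_m^k}.\label{energy0}
\end{equation}
We have $\|z_m^k-\hat z_m^k\|=\|s_m^k-s_m^{k-1}\|$. If $\gamma\Lmax\leq4$, cocoercivity gives $\|\nabla f_m(z)\|^2\leq4\ip{\nabla f_m(z)}{z}$. By Young's inequality,
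\begin{equation}
\|s^k\|^2+\tfrac12\|s^k-s^{k-1}\|^2\leq\|s^{k-1}\|^2+8\mathcal D^k.\label{energy}
\end{equation}
Our task is therefore to bound $\sum_k\mathcal D^k$.

For this, we view $x,y_m,v_m,g_m,p_m,r$ as sequences indexed by $\mathbb Z$, set to zero for $k\leq0$. Let $\zeta$ be the delay, $(\zeta x)^k=x^{k-1}$, and let $D\coloneqq1-\zeta$. Eliminating $s$ from \eqref{it1}--\eqref{lin}, we get, for any $\ell>0$ in the general case,
\begin{equation}
\begin{pmatrix}p_m\\-y_m\\g_m/\ell-z_m\end{pmatrix}=G(\ell)\begin{pmatrix}x\\v_m\\g_m\end{pmatrix}+\iota_m,\label{io}
\end{equation}
where $\iota_m$ is supported at $k=1$ and depends linearly on $s_m^0$, and
\begin{equation*}
G^{\mathrm{PDDY}}(\ell)=\begin{pmatrix}D&1+D&1\\-\zeta&D&0\\-\zeta&D&1/\ell\end{pmatrix},\qquad
G^{\mathrm{PD3O}}(\ell)=\begin{pmatrix}D&\zeta&\zeta\\-1-D&D&D\\-1&0&1/\ell\end{pmatrix}.
\end{equation*}
In the quadratic case we eliminate $g_m$ as well. Along an eigenvector of $S_m$ with eigenvalue $a$, we have $(p_m,-y_m)^{\mathrm T}=G_{\mathrm q}(a)(x,v_m)^{\mathrm T}$ up to a similar term $\iota_m$, where
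\begin{equation*}
G_{\mathrm q}^{\mathrm{PDDY}}(a)=\begin{pmatrix}D+a\zeta&1+(1-a)D\\-\zeta&D\end{pmatrix},\qquad
G_{\mathrm q}^{\mathrm{PD3O}}(a)=\begin{pmatrix}D+a\zeta&\zeta\\-1-(1-a)D&D\end{pmatrix}.
\end{equation*}
In both cases, the matrix of PD3O is the transpose of the matrix of PDDY, with the signs of the first row and the first column changed.

\subsection{Multipliers}

Under the Fourier transform, $\zeta$ becomes a point of the unit circle. For $\zeta\neq\pm1$, we use the variables
\begin{equation*}
w\coloneqq\frac{1-\zeta}{1+\zeta}\in i\mathbb R,\qquad t\coloneqq-w^2>0,\qquad\text{so that}\quad\zeta=\frac{1-w}{1+w},\quad D=\frac{2w}{1+w}.
\end{equation*}
We call \emph{multiplier} a finite sum
\begin{equation*}
N(w)=c_0+\sum_jc_j\frac w{w-w_j},\qquad c_0>0,\quad c_j\geq0,\quad w_j\in[-1,1]\setminus\{0\}.
\end{equation*}
Multipliers form a convex cone. It is closed under conjugation, since $\overline{N}(w)=N(-w)$ on $i\mathbb R$. The first lemma is the classical Zames--Falb inequality.

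\begin{lemma}[positivity]\label{lempos}
A multiplier $N$ acts on sequences as a convolution with a real summable kernel. Let $h\geq0$ be convex with $h(0)=0$. If $v^k\in\partial h(y^k)$ for all $k\in\mathbb Z$, and $v,y$ are square summable, then both $\sum_k\ip{(Nv)^k}{y^k}$ and $\sum_k\ip{(Ny)^k}{v^k}$ are at least $c_0\sum_k\ip{v^k}{y^k}$.
\end{lemma}
\begin{proof}
For $\mu\in(0,1]$ and $\rho=(1-\mu)/(1+\mu)$, we have
\begin{equation*}
\frac w{w\pm\mu}=\frac{1-\rho}{1+\mu}\sum_{n\geq1}\rho^{n-1}(1-\zeta^{\pm n}).
\end{equation*}
So $N-c_0$ is a summable nonnegative combination of the operators $1-\zeta^n$, $n\in\mathbb Z$. The values $0\leq h(y^k)\leq\ip{v^k}{y^k}$ are summable, and
\begin{equation*}
\sum_k\ip{v^k-v^{k-n}}{y^k}=\sum_k\ip{v^k}{y^k-y^{k+n}}\geq\sum_k\big(h(y^k)-h(y^{k+n})\big)=0.
\end{equation*}
This proves the first inequality. The second follows because $\overline N$ is the adjoint of $N$.
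\end{proof}

\begin{lemma}[inversion]\label{leminv}
If $N$ is a multiplier, so is $\frac{\epsilon+t}{(1+t)N}$ for all small enough $\epsilon>0$.
\end{lemma}
\begin{proof}
A rational function $N$ is a multiplier if and only if $\Sigma=N/w$ vanishes at infinity and has only simple poles, which lie in $[-1,1]$, include $0$, and have positive residues. Such a function $\Sigma$ decreases from $+\infty$ to $-\infty$ between consecutive poles. By counting degrees, all its zeros are simple and lie in $(-1,1)\setminus\{0\}$, and $\Sigma'<0$ there. The new function, divided by $w$, is
\begin{equation*}
\frac{w^2-\epsilon}{(w^2-1)w^2\Sigma(w)}.
\end{equation*}
It vanishes at infinity and has the residue $\epsilon/c_0$ at $0$. At $\pm1$, it is either regular or has the residue $(1-\epsilon)/(\pm2\Sigma(\pm1))>0$. At a zero $w_0$ of $\Sigma$, its residue is positive if $\epsilon<w_0^2$. It has no other pole.
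\end{proof}

\subsection{Certificates}

Let $\Her(X)\coloneqq(X+X^*)/2$, and let $\Pi$ be the projection onto the first coordinate. Choose numbers
\begin{equation*}
\ell_m\in(\gamma\Lambda_m,4],\qquad m=1,\ldots,M.
\end{equation*}
In the general case, a \emph{certificate} consists of such numbers, multipliers $N,N'_m,N''_m$, and real functions $\beta_m$ of $\zeta$ with $\E\beta_m\geq0$, such that, for all $m$ and $\zeta\neq\pm1$,
\begin{equation}
\Her\big(\diag(N,\overline{N'_m},N''_m)\,G(\ell_m)\big)\succeq\beta_m\Pi.\label{cert}
\end{equation}
In the quadratic case, there is no $N''_m$. We require instead that, for some constant $c>0$,
\begin{equation}
\Her\big(\diag(N,\overline{N'_m})\,G_{\mathrm q}(a)\big)\succeq\big(\beta_m+ca(\ell_m-a)\big)\Pi\qquad\text{for all }a\in[0,\ell_m].\label{certq}
\end{equation}
The multiplier $N$ is common to all nodes. An individual $\beta_m$ may be negative, which is how some nodes compensate for the others.

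\begin{lemma}[from PDDY to PD3O]\label{lemtr}
If PDDY has a certificate, so does PD3O.
\end{lemma}
\begin{proof}
Suppose that $\Her(\mathcal NG)\succeq\beta\Pi$, where $\mathcal N$ is a diagonal matrix of multipliers with first entry $N$. Transpose this inequality, then multiply it by $\overline{\mathcal N}^{-1}$ on the left and by $\mathcal N^{-1}$ on the right. We get
\begin{equation*}
\Her\big(\overline{\mathcal N}^{-1}G^{\mathrm T}\big)\succeq\beta|N|^{-2}\Pi.
\end{equation*}
Changing the signs of the first row and column turns $G^{\mathrm T}$ into the matrix of PD3O. Finally, multiply by $(\epsilon+t)/(1+t)$, with $\epsilon$ so small that Lemma~\ref{leminv} applies to the finitely many multipliers involved. The right-hand sides of all nodes have been multiplied by the same function, which is bounded away from zero.
\end{proof}

\begin{proposition}[a certificate implies convergence]\label{propconv}
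Suppose that the algorithm has a certificate. There is a constant $C$ such that, for every fixed point $s^\star$ used for centering and every $s^0$,
\begin{equation}
\sup_{k\geq0}\|s^k-s^\star\|^2+\sum_{k\geq1}\big(\mathcal D^k+\|s^k-s^{k-1}\|^2\big)\leq C\|s^0-s^\star\|^2.\label{bound}
\end{equation}
Moreover, $s^k$ tends to a fixed point, so the algorithm converges.
\end{proposition}
\begin{proof}
We prove \eqref{bound} with $s^\star=0$, for arbitrary centered functions on $\mathcal Z$ with $f_m$ $\gamma\Lambda_m$-smooth (and quadratic in the quadratic case). The positive constants $C$ and $c'$ may change from line to line. They do not depend on these functions.

\emph{Step 1: square summable trajectories.} Suppose that $\sum_k\|s^k\|^2<\infty$, and set $\sigma=\sup_k\|s^k\|$. All variables at time $k\geq1$ have norm at most $C\|s^{k-1}\|$, since the proximity operators are nonexpansive and fix $0$.

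In the general case, apply $\diag(N,\overline{N'_m},N''_m)$ to \eqref{io}, take the inner product with $(x,v_m,g_m)$, sum over $k$ and average over $m$. The left-hand side becomes
\begin{equation*}
-\sum_k\Big(\ip{(Nr)^k}{x^k}+\E\ip{(\overline{N'_m}y_m)^k}{v_m^k}+\E\ip{(N''_m(z_m-g_m/\ell_m))^k}{g_m^k}\Big).
\end{equation*}
The function $f_m^*-\|\cdot\|^2/(2\ell_m)$ is convex and centered, and $z_m^k-g_m^k/\ell_m$ is one of its subgradients at $g_m^k$. Also, by cocoercivity,
\begin{equation*}
\ip{z_m^k-g_m^k/\ell_m}{g_m^k}\geq(1-\gamma\Lambda_m/\ell_m)\ip{z_m^k}{g_m^k}.
\end{equation*}
So Lemma~\ref{lempos} shows that the left-hand side is at most $-c'\sum_k\mathcal D^k$. On the right-hand side, the contribution of $G$ is nonnegative, by Parseval's identity, \eqref{cert} and $\E\beta_m\geq0$. The contribution of the $\iota_m$ is at least $-C\|s^0\|\sigma$, because the kernels are summable. Hence
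\begin{equation}
\sum_k\mathcal D^k\leq C\|s^0\|\sigma.\label{apriori}
\end{equation}

In the quadratic case, we do the same with the two-row relation. The left-hand side is at most $-c'\sum_k(\ip{r^k}{x^k}+\E\ip{v_m^k}{y_m^k})$. At node $m$, we apply \eqref{certq} to each coordinate in an orthonormal eigenbasis of $S_m$. Summing these coordinates gives the term $\beta_m\|\hat x(\zeta)\|^2$, where $\hat x$ is the Fourier transform of $x$. This term does not depend on the basis, so its average over $m$ is nonnegative. Thus the contribution of $G_{\mathrm q}$ is at least
\begin{equation*}
c\sum_k\E\ip{S_m(\ell_mI-S_m)x^k}{x^k}\geq c'\sum_k\E\ip{S_mx^k}{x^k},
\end{equation*}
and \eqref{apriori} holds again.

By \eqref{energy} and \eqref{apriori}, $\sigma^2\leq\|s^0\|^2+C\|s^0\|\sigma$. So $\sigma\leq C\|s^0\|$, and \eqref{bound} follows.

\emph{Step 2: regularized problems.} Fix $\epsilon>0$. Replace $\widetilde R$ and each $h_m$ by its Moreau envelope of parameter $\epsilon$ plus $\frac\epsilon2\|\cdot\|^2$. The new functions are centered, smooth and strongly convex. For $\theta\in[0,1]$, let $T_\theta$ be the iteration map with these functions and with $\theta f_m$ in place of $f_m$. Call $\theta$ \emph{stable} if all trajectories of $T_\theta$ are square summable.

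We have $\|x^k\|^2\leq\ip{r^k}{x^k}/\epsilon$ and $\|v_m^k\|^2\leq(\epsilon+1/\epsilon)\ip{v_m^k}{y_m^k}$. By \eqref{lin}, $\|s^k\|^2$ is therefore at most a constant times $\mathcal D^k$, uniformly in $\theta$. In view of \eqref{energy0}, $\theta=0$ is stable. By Step 1, there is $C_\epsilon$ such that $\sum_{k\geq1}\|s^k\|^2\leq C_\epsilon\|s^0\|^2$ for every stable $\theta$.

Fix an integer $n\geq16C_\epsilon$. If $\theta$ is stable, then for every $s$ there is $k\in\{1,\ldots,n\}$ with $\|T_\theta^ks\|\leq\|s\|/4$. The maps $T_\theta$ fix $0$, are uniformly Lipschitz, and satisfy $\|T_\theta s-T_{\theta'}s\|\leq C|\theta-\theta'|\|s\|$. So there is $\delta>0$, independent of $\theta$ and $s$, such that $\|T_{\theta'}^ks\|\leq\|s\|/2$ for the same $k$ whenever $|\theta-\theta'|\leq\delta$. The trajectories of $T_{\theta'}$ then decay geometrically, so $\theta'$ is stable. After finitely many such moves, we find that $\theta=1$ is stable.

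\emph{Step 3: conclusion.} By Steps 1 and 2, the regularized problem satisfies \eqref{bound}, with $C$ independent of $\epsilon$. As $\epsilon\to0$, the regularized proximity operators converge pointwise to the original ones. Being nonexpansive, they converge locally uniformly. So every finite part of the trajectory converges, and \eqref{bound} holds for the original problem.

By \eqref{bound}, $(s^k)$ is bounded and $s^k-s^{k-1}\to0$. Hence it has a cluster point, which is a fixed point by continuity. Apply \eqref{bound} with this fixed point, starting from iterates arbitrarily close to it. This shows that the whole sequence converges.
\end{proof}

\subsection{Convergence Rates}\label{secrates}

\begin{proof}[Proof of Theorem~\ref{thrate}]
We center at the limit, so that $s^k\to0$. By convexity, and by the descent lemma for $f_m$ at $z_m^k$,
\begin{equation}
0\leq\widetilde R(x^k)+\E f_m(x^k)+\E h_m(y_m^k)\leq C\big(\mathcal D^k+\|s^k-s^{k-1}\|^2\big).\label{values}
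\end{equation}
The right-hand side is summable by \eqref{bound}.

(i) Define $\bar y_m^k$ with the same weights as $\bar x^k$. Kronecker's lemma and Jensen's inequality give $\widetilde R(\bar x^k)+\E f_m(\bar x^k)+\E h_m(\bar y_m^k)=o(1/k)$. By summation by parts,
\begin{equation*}
\|\bar y_m^k-\bar x^k\|=\frac2{k(k+1)}\Big\|ks_m^k-\sum_{i=0}^{k-1}s_m^i\Big\|=o(1/k).
\end{equation*}
Since $h_m$ is Lipschitz near $0$, we can replace $\bar y_m^k$ by $\bar x^k$. The linear terms removed by centering add up to zero. So the resulting quantity is $\gamma$ times the objective gap.

(ii) Strong convexity and \eqref{values} bound $\|x^k\|^2$. Cocoercivity bounds $\|v_m^k\|^2$ and $\|\nabla f_m(z_m^k)\|^2$ by multiples of $\mathcal D^k$. So, by \eqref{lin}, $\|s^k\|^2\leq C(\mathcal D^k+\|s^k-s^{k-1}\|^2)$, with $C$ now depending on the problem. Applying \eqref{bound} from time $k$ gives $\sum_{j>k}\|s^j\|^2\leq C'\|s^k\|^2$. Thus the tails $\sum_{j\geq k}\|s^j\|^2$ contract by the factor $C'/(1+C')$ at each step.
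\end{proof}

\section{Construction of the Certificates}\label{seccert}

By Lemma~\ref{lemtr}, we only need to consider PDDY. In each construction, the multipliers share the positive denominator $1+t$ or $(1+t)(1+25t)$. We clear it and denote the numerators by
\begin{equation*}
N=A+Bw,\qquad N'=A'+B'w,\qquad N''=A''+B''w,
\end{equation*}
where the six coefficients are real polynomials in $t$. The signs of the residues give two tests.
\begin{enumerate}
\item[(T1)] If $d\geq1+|\alpha|$, then $(1+dt+\alpha w)/(1+t)$ is a multiplier.
\item[(T2)] Let $N$ be a real polynomial in $w$ of degree at most $4$, with $N(0)>0$, $N(\pm1)\geq0$ and $N(\pm1/5)\leq0$. Then $N/((1+t)(1+25t))$ is a multiplier.
\end{enumerate}
We will use the following five numerators, which all pass (T2).
\begin{center}
\begin{tabular}{lrrrr}
\toprule
Numerator&$N(1)$&$N(-1)$&$625N(\frac15)$&$625N(-\frac15)$\\
\midrule
$N_R=1+40t+48t^2+(1+10t)w$&0&18&$-252$&$-402$\\
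$N_0=1+44t+144t^2+(1-4t)w$&106&96&$-186$&$-476$\\
$N_2=1+44t+48t^2+(1-4t)w$&10&0&$-282$&$-572$\\
$N_4=1+44t+240t^2+(1+72t)w$&126&268&$-470$&0\\
$N_F=1+56.5t+60t^2+w$&5.5&3.5&$-602.5$&$-852.5$\\
\bottomrule
\end{tabular}
\end{center}
All decimal numbers in this section are exact.

\subsection{Quadratic Smooth Terms}

\begin{proposition}[certificate up to $\gamma^\star$]\label{propquad}
If $\gamma<\gamma^\star$, PDDY has a certificate in the quadratic case.
\end{proposition}
\begin{proof}
Choose $\ell_m\in(\gamma\Lambda_m,4]$ with $\E\varphi(\ell_m)\leq1$. We take $N=N_R$. At a node with $\ell_m=\ell$, let $N'$ be the value at $\ell$ of the piecewise affine interpolation of $N_0,N_2,N_4$ at the points $0,2,4$. Set
\begin{equation*}
\beta_m=\big(1-\varphi(\ell_m)\big)\beta,\qquad\text{where}\quad\beta\coloneqq\frac{t^2(107+240t)}{2(1+5t)}.
\end{equation*}
Then $\E\beta_m\geq0$.

\emph{Reduction to a scalar inequality.} Let $\mathcal H(a)=\Her(\diag(N,\overline{N'})G_{\mathrm q}(a))$, $p=1+(3-2a)w$ and $q=a+(2-a)w$. The entries of $(1+t)\mathcal H(a)$ in positions $(1,1)$, $(1,2)$, $(2,2)$ are
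\begin{equation*}
\re\big(N(1-w)q\big),\qquad\tfrac12\big(N(1-w)p-N'(1+w)^2\big),\qquad2t(A'+B')>0.
\end{equation*}
Using $(1-w)p+2wq=(1+w)^2$, we find that its determinant is
\begin{equation*}
\frac{1+t}4\Big((1+t-|p|^2)|N|^2-4\re(wqNN')-(1+t)|N'-N|^2\Big)=t(1+t)J(a),
\end{equation*}
where
\begin{gather*}
J(a)=2X-\frac{1+t}{4t}|N'-N|^2+a\big(Y-X+(2-a)|N|^2\big),\\
X=A(A'-A)-tB(B+B'),\qquad Y=AB'+A'B.
\end{gather*}
By the Schur complement, $\mathcal H(a)\succeq\mu\Pi$ if and only if $J(a)\geq2(A'+B')\mu$. We claim that
\begin{equation}
J(a)\geq2(A'+B')\big(1-\varphi(\ell)\big)\beta\qquad\text{for }a\in\{0,\ell\}.\label{goal}
\end{equation}
Since $J$ is quadratic in $a$ with leading coefficient $-|N|^2$, the claim implies the same inequality on $[0,\ell]$, with the additional margin $a(\ell-a)|N|^2$. The function $|N|^2/((A'+B')(1+t)(1+25t))$ is bounded away from zero. So \eqref{certq} follows once the denominator is restored.

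It remains to prove \eqref{goal}. We will use
\begin{equation*}
|N|^2=1+81t+1716t^2+3940t^3+2304t^4.
\end{equation*}

\emph{The case $0\leq\ell\leq2$.} Set $\epsilon=2-\ell\in[0,2]$. Then $A'=1+44t+48(1+\epsilon)t^2$, $B'=1-4t$, and $1-\varphi(\ell)=\epsilon(8-\epsilon)/(4(1+\epsilon))$. We compute
\begin{align*}
X&=2t+134t^2+132t^3+48\epsilon t^2A,\\
Y&=2+90t+376t^2+288t^3+48\epsilon t^2B,\\
J(0)&=t^2\big(215+(215+3744\epsilon-576\epsilon^2)t+576\epsilon(8-\epsilon)t^2\big).
\end{align*}
Since $|N|^2\geq A^2\geq48t^2A$, we have $Y-X+\epsilon|N|^2\geq0$, and hence $J(\ell)\geq J(0)$. Next,
\begin{equation*}
\frac{(1+\epsilon)(1+5t)}{t^2}\Big(J(0)-2(A'+B')(1-\varphi(\ell))\beta\Big)=\pi_0+\pi_1t+\pi_2t^2,
\end{equation*}
with
\begin{align*}
\pi_0&=215-213\epsilon+53.5\epsilon^2,\\
\pi_1&=1290-4486\epsilon+4358\epsilon^2-576\epsilon^3\ \geq\ 1002-3190\epsilon+2630\epsilon^2,\\
\pi_2&=1075-5069\epsilon+13284\epsilon^2-2172\epsilon^3\ \geq\ 1075-5069\epsilon+8940\epsilon^2.
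\end{align*}
The two inequalities drop the terms $576(2-\epsilon)(\epsilon-\frac12)^2$ and $2172(2-\epsilon)\epsilon^2$. The three resulting quadratics have negative discriminants, so they are positive. This proves \eqref{goal}.

\emph{The case $\ell=4$.} Now $1-\varphi(\ell)=-4$, $A'+B'=2+116t+240t^2$, and
\begin{align*}
X&=2t+250t^2+7052t^3+9216t^4,&J(0)&=-849t^2+3543t^3+9216t^4,\\
Y&=2+166t+3608t^2+5856t^3,&J(4)&=8t-1145t^2-32761t^3-46080t^4.
\end{align*}
Therefore
\begin{align*}
(1+5t)\big(J(0)+8(A'+B')\beta\big)&=t^2(7+50866t+241011t^2+276480t^3),\\
(1+5t)\big(J(4)+8(A'+B')\beta\big)&=t(8-249t+13082t^2+4195t^3).
\end{align*}
Both are positive, the second because $249^2<32\cdot13082$.

\emph{The case $2<\ell<4$.} The matrix $\mathcal H(a)$ is jointly affine in $(a,N')$, and $\varphi$ is affine on $[2,4]$. So the matrix form of \eqref{goal} is a convex combination of those for $\ell=2$ and $\ell=4$.
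\end{proof}

\subsection{General Smooth Terms}

\begin{proposition}[certificate up to $\gamma^\circ$]\label{propgen}
If $\gamma<\gamma^\circ$, PDDY has a certificate in the general case.
\end{proposition}
\begin{proof}
Evaluate the Hermitian form on the left of \eqref{cert} at $(x,v,g)\in\mathbb C^3$, and set $\xi=Dx/2$ and $\nu=Dv/2$. With
\begin{equation*}
U=4N-\frac{(N'-N)(1+w)^2}t,\qquad2V=A-B+A''-B''+\Big(\frac{A''-A}t+B''-B\Big)w,
\end{equation*}
the form equals
\begin{equation*}
2(A-B)|\xi|^2+2(A'+B')|\nu|^2+\re(U\nu\bar\xi)+2\re\big(\bar g(V\xi+N''\nu)\big)+A''|g|^2/\ell.
\end{equation*}
Its minimum over $g$ is
\begin{equation*}
Q(\ell,N')\coloneqq2(A-B)|\xi|^2+2(A'+B')|\nu|^2+\re(U\nu\bar\xi)-\frac\ell{A''}|V\xi+N''\nu|^2.
\end{equation*}
This expression is defined for $\ell=0$ too, and it is jointly affine in $(\ell,N')$.

Let $\ell^\circ=\gamma^\circ\Lmax$. We will find $N$, $N''$, $N'_-$, $N'_+$ and a function $\Gamma\geq0$ such that
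\begin{equation}
Q(0,N'_-)\geq\Gamma|\xi|^2,\qquad Q(\ell^\circ,N'_+)\geq(1-\kappa)\Gamma|\xi|^2.\label{ends}
\end{equation}
This suffices. Indeed, $\kappa\,\E(\gamma\Lambda_m)=\gamma\Lmax<\ell^\circ$, so we can choose $\ell_m\in(\gamma\Lambda_m,\ell^\circ]$ with $\kappa\,\E\ell_m\leq\ell^\circ$. Set $\theta_m=\ell_m/\ell^\circ$ and $N'_m=(1-\theta_m)N'_-+\theta_mN'_+$. Then \eqref{cert} holds with $\beta_m=(1-\kappa\theta_m)\Gamma|D|^2/4$, and $\E\beta_m\geq0$.

\emph{The case $\kappa\leq3$.} Set $\alpha=(\kappa-1)/2\in[0,1]$ and $b=1+\alpha$, so that $\ell^\circ=2+\alpha$. Take
\begin{equation*}
N=N''=1+bt+\alpha w,\qquad N'_-=N+2bt,\qquad N'_+=N+2\alpha bt.
\end{equation*}
They pass (T1). Here $V=1-\alpha+bt$, and we set $\Gamma=3V(1+t)/(2(1+3t))$. For $N'_-$, we have $U=2(1-\alpha+3bt)-4w$. Since $3+5\alpha\geq3b$,
\begin{equation*}
\min_\nu Q(0,N'_-)=\frac{(1+t)\big((1-\alpha)(3+5\alpha)+3b^2t\big)}{2b(1+3t)}|\xi|^2\geq\Gamma|\xi|^2.
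\end{equation*}
For $N'_+$, we have $U=2\ell^\circ V-4\alpha^2w$. With $\sigma=bt$, this gives
\begin{equation*}
Q(\ell^\circ,N'_+)+2\alpha\Gamma|\xi|^2=\frac\alpha{1+\sigma}\Big(\frac{VE_1}{b+3\sigma}|\xi|^2+\frac{E_2}b|\nu|^2-2E_3\re(w\nu\bar\xi)\Big),
\end{equation*}
where
\begin{equation*}
E_1=b^2+3b+(5b+3)\sigma,\quad E_2=b+(1+4b-b^2)\sigma+3b\sigma^2,\quad E_3=b(3-b)+(3b-1)\sigma.
\end{equation*}
The diagonal coefficients are positive and $V\geq bt$. So it is enough that $E_1E_2-(b+3\sigma)E_3^2\geq0$. This polynomial equals
\begin{multline*}
b^2\big(b+3-b(3-b)^2\big)+b(6-3b-b^2+2b^3)\sigma\\
+\big(3+6b+7b(b-2)^2\big)\sigma^2+3\big(1+(2-b)(4b-1)\big)\sigma^3.
\end{multline*}
All its coefficients are nonnegative for $b\in[1,2]$; for the first one, note that $b(3-b)^2\leq4$. This proves \eqref{ends}.

\emph{The case $3<\kappa<600$.} We keep the previous choices with $\alpha=1$. Then $N'_-=N'_+$ and $\Gamma=3t(1+t)/(1+3t)$, and the first part of \eqref{ends} is already proved. Write $\ell=\ell^\circ=4\kappa/(\kappa+1)\in(3,4)$. With $\nu'=\nu+(3t+w)\xi/(2+6t)$,
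\begin{equation*}
Q(\ell,N'_+)=\Gamma|\xi|^2+4(1+3t)|\nu'|^2-\frac{\ell|W\xi+N\nu'|^2}{1+2t},\qquad W=t-\frac{(1+5t)w}{2+6t}.
\end{equation*}
We have $|W|^2=t(1+t)(1+13t+36t^2)/(2+6t)^2$ and $|N|^2=1+5t+4t^2$. The coefficient of $|\nu'|^2$ is $\Delta/(1+2t)$, where $\Delta=(4-\ell)(1+5t)+(24-4\ell)t^2>0$. So
\begin{equation*}
\min_{\nu'}Q(\ell,N'_+)=\Big(1-\frac{\ell(1+13t+36t^2)}{3\Delta}\Big)\Gamma|\xi|^2.
\end{equation*}
Since $\ell\geq3$, we have $3\Delta\geq(4-\ell)(3+15t+36t^2)$. The fraction is thus at most $\ell/(4-\ell)=\kappa$, which proves \eqref{ends}.

\emph{The case $\kappa\geq600$.} Now $\ell^\circ=4$. Take $N=N_R$, $N''=N_F$, $N'_-=N_0$, $N'_+=N_4$, and
\begin{equation*}
\Gamma=\beta(1+t)/t\geq24t(1+t).
\end{equation*}
Since $|x|^2=(1+t)|\xi|^2/t$, the first part of \eqref{ends} is \eqref{goal} for $\ell=0$. For the second part, we have
\begin{equation*}
U=96t+384t^2-(66+282t)w,\qquad V=43.25t+54t^2+(8.25+t)w.
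\end{equation*}
So $Q(4,N_4)=Q_1|\xi|^2+Q_2|\nu|^2+\re(Q_3\nu\bar\xi)$, where, with $A''=1+56.5t+60t^2$,
\begin{align*}
Q_1&\geq-4|V|^2/A''\geq-216t(1+t)-273t,\\
Q_2&=6t+240t^2-4t/A''\geq2t(1+120t),\\
Q_3&=-t\Big(250+48t+\frac{66+8t}{A''}\Big)-tw\Big(274+\frac{346+432t}{A''}\Big).
\end{align*}
In particular,
\begin{equation*}
|Q_3|^2\leq t^2\big((316+48t)^2+620^2t\big)\leq316^2t^2(1+t)(1+120t).
\end{equation*}
Hence $Q_1-|Q_3|^2/(4Q_2)\geq-13000\,t(1+t)\geq-599\,\Gamma$, which proves \eqref{ends}.
\end{proof}

\end{document}
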